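# Reweighted Mixup Makes Importance Weights Work in Interpolating Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weights lose their effect once a model can fit its training set. Reweighted mixup (RMix) was proposed to repair this in overparameterized neural networks, but its theory covers only generalized linear models and does not bound the worst-group error. We determine what deep networks learn when they globally minimize the label-smoothed RMix loss with vanishing weight decay. The first layer collapses every subpopulation, so a fresh test point is processed as a mixed sample and receives the reweighted mixed label. For imbalanced high-dimensional Gaussian classes, this gives the exact asymptotic error of each class for all weights and all depths. An explicit choice of weights attains the minimax worst-group error, including the constant. With arbitrarily dominant spurious features, two rounds of RMix with inverse-frequency weights succeed down to the information-theoretic threshold. In both problems there are regimes where RMix has vanishing worst-group error, while the same ReLU networks trained with mixup alone, or with any importance weights alone, have worst-group error tending to one.

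## 1 Introduction

Under subpopulation shift, a group that is rare in training may be common at test time. A classifier must therefore be judged by its worst group. The classical remedy is importance weighting (IW), which enlarges the loss of rare samples.

This remedy breaks down for overparameterized models. A network that can drive every sample's loss to its minimum has no trade-off left for the weights to settle, and IW returns essentially the same classifier as empirical risk minimization (ERM) [2–5].

Han et al. [1] proposed RMix, which places the weights on mixed samples. They argue that the weights then keep their effect to the end of training, and their ablation shows RMix beating both IW and mixup in worst-group accuracy. Their theorem, however, bounds a weighted generalization gap for generalized linear models. It leaves the motivating question open: *does an interpolating deep network trained with RMix generalize to minority groups, and which weights should it use?* The difficulty is that mixed samples fill only finitely many line segments, all far from a typical test point. Fitting them does not by itself determine any test prediction.

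We show that weight decay, however small, supplies the missing link. Given a network that fits the mixed samples, choose one representative from each group and alter the first layer so that every sample is treated as its representative. The new network fits too. For random representatives it is cheaper on average, unless the first layer had already collapsed each group. After collapse, a test point is indistinguishable from a mixed sample. A fresh minority point looks like a mixture with only a small minority share, so ordinary mixup gives it the majority label. RMix multiplies that share by the importance weight and can recover the correct label.

Our contributions are as follows.

1. We identify the function learned by RMix on two classes, for a broad family of architectures with a fully connected first layer (Proposition 5.7).
2. Under Gaussian label shift, we obtain the exact asymptotic group errors for all weights, and we find minimax optimal weights (Theorem 5.1).
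3. For any fixed number of groups, we reduce the prediction of a ReLU network of any depth to an explicit weighted vote, whenever the mixing covers the relevant mixture of groups (Theorem 5.2).
4. Under spurious correlation, we prove that weighting and mixing succeed together where each fails alone (Theorem 5.3 and Corollary 5.4).

These results concern global minimizers. We do not prove that gradient descent finds them.

## 2 Related Work

### 2.1 Importance weighting in overparameterized models

**Negative results.** Byrd and Lipton [2] observed that the effect of weights fades during training. Implicit-bias explanations were given in [3, 4], and Sagawa et al. [5] traced poor worst-group error to memorization of minority samples.

**Modified losses.** Wang et al. [6] restore the effect of weights with polynomially tailed losses. Their guarantee is for linear classifiers, with weights cubic in the imbalance ratio and dimension $d\gtrsim n^3\log n$. Group-dependent margins are studied in [7–10]. Lu et al. [10] describe the resulting implicit bias for homogeneous networks, but the test-error analyses in this line are for linear models. The closest is by Lai and Muthukumar [9], who bound the error exponent of the cost-sensitive minimum-norm interpolator up to constants. They assume $d\gtrsim n^2\log n$ and a core feature at least as strong as the spurious one.

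We train all layers of a nonlinear network with cross-entropy, and we allow the spurious feature to dominate. For fixed group proportions we need only $d\gg n\log n$. Unlike the models in [6, 9], ours have free biases.

### 2.2 Theory of mixup

Mixup is due to Zhang et al. [11]. Tilting the mixed label toward the minority also appears in Remix [12]. Chidambaram et al. [13] compute the mixup-optimal classifier on the mixed samples themselves. They also show that linear mixup can coincide with the maximum-margin classifier in high dimension. Our concern is what a nonlinear network does away from the mixed samples, and how the weights control it.

### 2.3 Low-rank bias and collapse

Minimum-norm interpolants of collinear data have a rank-one first layer [14]. Gradient flow gives low-rank two-layer leaky ReLU networks on nearly orthogonal data [15]. Collapse has also been derived from activation penalties in shallow networks [16] and from norm minimization in contrastive learning [17].

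The direction selected in our two-class result is the maximal data piling direction of Ahn and Marron [18]. The bias that unequal class sizes induce in high dimension goes back to Hall et al. [19]. We use the standard relation between weight decay and ReLU coefficient mass [20]. Our lower bound is a standard Gaussian-prior argument, and related impossibility results appear in [21].

## 3 Preliminary

The training inputs $x_1,\dots,x_n\in\mathbb R^d$ are affinely independent and are divided into $G$ groups. Group $g$ has $n_g=k_gn$ samples, sample mean $\bar x_g$, label $y_g\in\{\pm1\}$ and weight $w_g>0$. Sample $i$ lies in group $g(i)$ and inherits its label and weight.

We fix an arbitrarily small label smoothing $\beta\in(0,1/2)$. The target probability $p_g$ is $1-\beta$ if $y_g=1$ and $\beta$ otherwise. The cross-entropy of a logit $t$ is $\ell(t,p)=\log(1+e^t)-pt$.

**Data model.** In the statistical results, the group sizes are deterministic and $x_i=\mu_{g(i)}+\xi_i$ with independent $\xi_i\sim\mathcal N(0,I_d)$. The error of a logit function $F$ on group $g$ is
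$$\mathrm{Err}_g(F)=\mathbb P_{x\sim\mathcal N(\mu_g,I_d)}\big(y_gF(x)\le0\big).$$
We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for Euclidean and operator norms.

**Networks.** An architecture is a family of heads $\psi$, of possibly varying input dimension, with a penalty $\Omega(\psi)\ge0$. A network and its cost are
$$f(x)=\psi(Wx+b),\qquad N(f)=\|W\|_F^2+\Omega(\psi),$$
where $W$ and $b$ are unconstrained. The main example is the *ReLU architecture*. It consists of fully connected ReLU networks of any fixed depth $L\ge2$ and unrestricted finite widths, with the usual weight decay $N=\sum_{l=1}^L\|W_l\|_F^2$ and unpenalized biases.

## 4 Method

### 4.1 Reweighted mixup with $q$ parents

Draw indices $i_1,\dots,i_q$ independently and uniformly. Independently, draw $\lambda$ from any law with full support on the probability simplex in $\mathbb R^q$. The loss is
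$$\mathcal L(f)=\mathbb E\sum_{j=1}^q w_{i_j}\lambda_j\,\ell\big(f(\tilde x),p_{i_j}\big),\qquad \tilde x=\sum_{j=1}^q\lambda_jx_{i_j}.\tag{1}$$
The case $q=1$ is IW, and there we allow arbitrary positive per-sample weights. The case $q=2$ with a Beta law is RMix with linear mixing [1]. This includes its option of leaving a fraction of the samples unmixed. Equal weights give ordinary mixup.

As observed in [1, Proposition 4.1], the sum in (1) equals $\bar w\,\ell(f(\tilde x),\bar p)$, where
$$\bar w=\sum_j\lambda_jw_{i_j},\qquad \bar w\,\bar p=\sum_j\lambda_jw_{i_j}p_{i_j}.$$
A mixed sample is thus again a weighted sample, and it can be mixed again. Two rounds of RMix give (1) with $q=4$.

Let $\mathcal E(f)\ge0$ be the excess of $\mathcal L(f)$ over the loss of predicting $\bar p$ on every mixed sample.

### 4.2 Test points as mixed samples

Let $V$ be the span of all within-group differences $x_i-x_j$, and let $Q$ be the orthogonal projection onto $V$. Put $c_g=(I-Q)\bar x_g$. The $c_g$ are affinely independent because the $x_i$ are. Let $P$ be the orthogonal projection onto $\mathrm{span}\{c_g-c_h\}$, so that $PQ=0$.

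The *group coordinates* $u(x)\in\mathbb R^G$ are the barycentric coordinates of the orthogonal projection of $x$ onto the affine hull of the $c_g$. The map $u$ is affine, and we denote its Jacobian by $U$.

Since $x_i-c_{g(i)}\in V$, we have $u_g(x_i)=\mathbf 1\{g(i)=g\}$. Moreover, $\nabla u_g$ lies in the span of the differences of the inputs. Hence $u_g$ is the affine interpolant of the indicator of group $g$ with the smallest slope. In particular, merging groups adds their coordinates.

On a mixed sample, the optimal logit is $\phi(u(\tilde x))$, where
$$\phi(z)=\log\frac{\sum_gw_gp_gz_g}{\sum_gw_g(1-p_g)z_g},\qquad \operatorname{sign}\phi(z)=\operatorname{sign}\sum_gy_gw_gz_g .\tag{2}$$
We will show that this weighted vote also governs test points. The vote $\sum_gy_gw_gu_g(x)$ is the cost-sensitive minimum-norm interpolator, with a free intercept and margin $w_g$ on group $g$.

### 4.3 Choosing the importance weights

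We use inverse-frequency weights $w_g=1/k_g$ against spurious features. For two classes whose means are at distance $\Delta>0$, the optimal choice is
$$w_g=1+\frac{2d}{n_g\Delta^2}.\tag{3}$$
These weights are nearly uniform for strong signals and nearly inverse-frequency for weak ones. Only their ratio matters, so the family $\exp(C/\sqrt{n_g})$ of [1] contains an equivalent choice.

## 5 Theory

**Basic settings.** An architecture is *admissible* if it satisfies two conditions:

- Heads of bounded penalty have uniformly bounded Lipschitz constants.
- Some sequence of networks of bounded cost has $\mathcal E\to0$.

Lemma 5.6 shows that the ReLU architecture is admissible.

Fix the data and take a sequence $\gamma\to0$. Let $f_\gamma=\psi_\gamma(W_\gamma\cdot+b_\gamma)$ minimize $\mathcal L+\gamma N$ up to an error $o(\gamma)$. A *trained network* $F$ is any locally uniform limit of such a sequence. Trained networks exist by Lemma 5.5. Our proofs determine strict signs of $F$, so the error estimates also hold for $f_\gamma$ far enough along the sequence.

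We write $o_\gamma(1)$ for limits in $\gamma$ with the data fixed. All other asymptotics are for $n\to\infty$ with $G$ fixed. "With high probability" (w.h.p.) refers to an event of training sets whose probability tends to one. On that event, the conclusions hold for every trained network.

Our first result solves the label shift problem.

**Theorem 5.1 (Exact error and minimax optimality).** *Let the groups be the two classes, with $n_+\le n_-$. Put $\Delta=\|\mu_+-\mu_-\|>0$ and $D^2=\Delta^2+d/n_++d/n_-$. Assume*
$$n_+\to\infty,\qquad \frac{d\,n_+}{n^2\log n}\to\infty,\qquad \Delta^2=O(d/n_+).\tag{4}$$

*(a) For $q\ge2$, every admissible architecture and all weights, w.h.p.*
$$\mathrm{Err}_g(F)=\Phi\Big(\frac{d}{n_gD}-\frac{w_g}{w_++w_-}\,D\Big)+o(1).\tag{5}$$

*(b) Over all pairs of means at distance in $[\Delta,2\Delta]$, the minimax expected worst-group error among all learning algorithms is $\Phi(-\Delta^2/(2D))+o(1)$. RMix with the weights (3) attains it.*

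*(c) For $q=1$ and the ReLU architecture, w.h.p. the errors are given by (5) with $w_+=w_-$, whatever sample weights are used in training.*

The imbalance ratio may diverge. Up to $o(1)$, the worst-group errors are as follows.

| Training method | Worst-group error |
|---|---|
| ERM, IW with any weights, or mixup | $\Phi\big((d/n_+-d/n_--\Delta^2)/(2D)\big)$ |
| RMix with $w_g=1/k_g$ | $\Phi(-k_+\Delta^2/D)$ |
| RMix with the weights (3) | $\Phi(-\Delta^2/(2D))$ |
| Minimax value | $\Phi(-\Delta^2/(2D))$ |

If $n_-\ge3n_+$ and $\sqrt{d/n_+}\ll\Delta^2\le d/(3n_+)$, the first row tends to one and the third tends to zero.

We now turn to arbitrary groups. Put $\eta=\sqrt{n/d}$. On the hyperplane $\sum_hz_h=1$, define
$$H_g(z)=\eta^2\Big\|\mu_g-\sum_hz_h\mu_h\Big\|^2+\sum_h\frac{z_h^2}{k_h},\qquad z^g=\arg\min H_g .$$
The vector $z^g$ is the mixture that a fresh point of group $g$ resembles. The second term of $H_g$ shrinks the shares of rare groups.

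**Theorem 5.2 (Many groups).** *Fix the proportions and the weights. Assume $\eta\to0$ and $\max_g\|\mu_g\|=O(1/\eta)$. Use the ReLU architecture, and put $C_0=5\|w\|/(\beta\min_gw_g)$. W.h.p., $F$ is $C_0\eta$-Lipschitz, and*
$$\mathbb E_{x\sim\mathcal N(\mu_g,I_d)}\big|F(x)-\phi(z)\big|\le C_0\sqrt{H_g(z)-H_g(z^g)}+O(\eta)\tag{6}$$
*for every group $g$ and every probability vector $z$ with at most $q$ nonzero entries.*

We apply this to the spurious-correlation model of [5], in the isotropic form used in [8, 9]. There are four groups $(y,a)\in\{\pm1\}^2$, with means $y\mu_c+a\mu_s$ and $\mu_c\perp\mu_s$. Their proportions are $(1+rya)/4$ for a fixed $r\in(0,1)$. The minority groups are those with $a\ne y$.

**Theorem 5.3 (Spurious correlation).** *Use the ReLU architecture, and assume*
$$d\gg n\log n,\qquad \frac2r\|\mu_c\|^2\le\|\mu_s\|^2\ll\frac dn,\qquad \frac{n\|\mu_c\|^4}{d}\to\infty .$$

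*(a) Two rounds of RMix with $w_g=1/k_g$ give, w.h.p.,*
$$\max_g\mathrm{Err}_g(F)\le\exp\big(-\kappa\,n\|\mu_c\|^4/d\big),$$
*where $\kappa>0$ depends only on $r$ and $\beta$.*

*(b) ERM, IW with any weights, and unweighted mixup with any number of parents have error $1-o(1)$ on both minority groups, w.h.p.*

*(c) If the last assumption is replaced by $n\|\mu_c\|^4/d=O(1)$, no algorithm has vanishing expected worst-group error uniformly over core vectors of that order of magnitude.*

The ratio $\|\mu_s\|/\|\mu_c\|$ may diverge, and the weights in (a) need no tuning.

One round suffices when each background has its own core feature. Take a fixed number of domains $e$, each containing both classes in fixed proportions. Let the means be
$$\mu_{e,y}=\sqrt S\,\mu_s^e+y\sqrt\chi\,\mu_c^e,$$
where all the $\mu_s^e$ and $\mu_c^e$ are orthogonal and have norm $1/\eta$. Write $g'$ for the other group in the domain of $g$.

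**Corollary 5.4 (One round).** *Use the ReLU architecture, let $\eta\to0$, and fix $\chi>0$. For every sufficiently large fixed $S$, RMix with $q=2$ and $w_g=1/k_g$ has worst-group error $o(1)$ w.h.p. Unweighted mixup has error $1-o(1)$ w.h.p. on every group with $k_g(4\chi+1/k_{g'})<1$.*

The proofs have three stages. We compare a trained network with its replacements, deduce collapse, and then locate the test point among the mixed samples. For a choice $\mathbf i=(i_g)_g$ of one representative per group, define the affine map
$$T_{\mathbf i}(x)=\sum_gu_g(x)\,x_{i_g}.$$
Its linear part is $X_{\mathbf i}U$, where $X_{\mathbf i}$ has columns $x_{i_g}$.

**Lemma 5.5 (Replacement).** *For an admissible architecture, every sequence $f_\gamma$ as above has a locally uniformly convergent subsequence. Every limit satisfies $F=\phi\circ u$ on all mixed samples. Moreover, for every $\mathbf i$,*
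$$\|W_\gamma\|_F^2\le\|W_\gamma X_{\mathbf i}U\|_F^2+o_\gamma(1).\tag{7}$$

**Lemma 5.6 (ReLU networks).** *The ReLU architecture is admissible, and*
$$\mathrm{Lip}(\psi_\gamma)\,\|W_\gamma\|_F\le\Lambda+o_\gamma(1),\qquad \Lambda=\frac{4\|w\|\,\|U\|}{\beta\min_gw_g}.$$
*If $q=1$ and the groups are the two classes, one may take $\Lambda=2M\|\nabla u_+\|$, where $M=\log\frac{1-\beta}{\beta}$.*

For two classes the collapse is exact, under a deterministic condition. Let $m_\pm=\sum_{y_i=\pm1}\alpha_ix_i$ be the closest points of the affine hulls of the two classes. The $\alpha_i$ sum to one in each class. Put
$$v=m_+-m_-,\qquad C_\alpha=\sum_i\alpha_i(x_i-m_{y_i})(x_i-m_{y_i})^\top .$$
Then $v=c_+-c_-$ and $u_+(x)=\langle v,x-\bar x_-\rangle/\|v\|^2$.

**Proposition 5.7 (Exact collapse).** *Let the groups be the two classes, and suppose that*
$$\alpha_i\ge0\ \text{ for all } i,\qquad \|C_\alpha\|<\|v\|^2.\tag{8}$$
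*Then, for every admissible architecture, $F(x)$ depends on $x$ only through $u_+(x)$. On the slab $0\le u_+\le1$:*

- *if $q\ge2$, then $F=\phi\circ u$;*
- *if $q=1$ and the architecture is ReLU, then $F=M(2u_+-1)$.*

**Remark (Hard labels).** Smoothing is used to make interpolation possible at bounded cost. With $\beta=0$, one can instead minimize $N$ subject to predicting every $\bar p$ within $\varepsilon$. The feasible set is preserved by $f\mapsto f\circ T_{\mathbf i}$, so any minimizer satisfies (7) with no error term. Under (8) it therefore depends only on $u_+$. For $q\ge2$, its sign on the slab follows the vote (2), except possibly where $|\bar p-1/2|\le\varepsilon$. Thus Theorem 5.1(a,b) also holds with $\varepsilon\to0$ in place of $\gamma\to0$.

## 6 Conclusion

In the models studied here, reweighted mixup does what it was designed to do. Weight decay collapses each group, test points become mixed samples, and importance weights act as margins at every depth. This gives minimax optimal error under label shift and removes dominant spurious features.

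Three questions remain open:

- whether gradient descent reaches these solutions;
- whether the results extend to convolutional first layers and CutMix;
- whether one round of mixing suffices in Theorem 5.3, where test points fall inside the tetrahedron spanned by the four groups and pairwise mixing covers only its edges.

## Appendix: Proofs

### A.1 Proof of Lemma 5.5

Let $N_*$ be the infimum of $\liminf N$ over all sequences of networks with $\mathcal E\to0$. It is finite by admissibility. For every $\gamma$ we have $\inf(\mathcal E+\gamma N)\le\gamma N_*$. Hence
$$\mathcal E(f_\gamma)/\gamma+N(f_\gamma)\le N_*+o_\gamma(1).\tag{9}$$
So $\mathcal E(f_\gamma)\to0$, and the $f_\gamma$ are uniformly Lipschitz.

Write $\mathcal E=n^{-q}\sum_J\mathcal E_J$, where $\mathcal E_J\ge0$ is the excess loss given the tuple $J$ of parents. The tuple $(1,\dots,1)$ shows that $f_\gamma(x_1)$ is bounded, because $0<p_1<1$. The Arzelà–Ascoli theorem gives a convergent subsequence. Any limit has $\mathcal E_J(F)=0$ for all $J$. Continuity and the full support of $\lambda$ then give $F=\phi\circ u$ on every mixed sample.

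The map $T_{\mathbf i}$ is affine and sends each sample to a representative with the same label and weight. Therefore $\mathcal E_J(f\circ T_{\mathbf i})=\mathcal E_{J'}(f)$, where $J'$ replaces each index of $J$ by its representative. For $q=1$ and per-sample weights, this holds up to a fixed ratio of weights. In either case $\mathcal E(f_\gamma\circ T_{\mathbf i})\to0$, so
$$N(f_\gamma\circ T_{\mathbf i})\ge N_*-o_\gamma(1).$$
The network $f_\gamma\circ T_{\mathbf i}$ has head $\psi_\gamma$ and first-layer matrix $W_\gamma X_{\mathbf i}U$. Comparing with (9) and cancelling $\Omega(\psi_\gamma)$ gives (7). ∎

### A.2 Proof of Lemma 5.6

We have $\mathrm{Lip}(\psi)\le\prod_{l\ge2}\|W_l\|_F$, which gives the first condition of admissibility.

Suppose that $\mathcal E\to0$ along two-layer networks $\sum_ja_j(\langle v_j,x\rangle+b_j)_++b_0$ with $\sum_j|a_j|\|v_j\|\le\Lambda$. Rescaling each neuron so that $|a_j|=\|v_j\|$ gives $\|W_1\|_F\|W_2\|_F\le\Lambda$. Append $L-2$ layers of width one and weight one, with biases chosen so that they act as the identity on the convex hull of the data. Then rescale the layers to have equal norms.

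This shows that $N_*\le L\Lambda^{2/L}$, so the second condition holds. By (9) and the AM–GM inequality, $f_\gamma$ satisfies $\prod_l\|W_l\|_F\le\Lambda+o_\gamma(1)$.

It remains to construct the two-layer networks. Put $\tau=\beta\min_gw_g$. On the convex hull, $\phi\circ u=\log A_+-\log A_-$, where the $A_\pm$ are affine, $A_\pm\ge\tau$ and $\|\nabla A_\pm\|\le\|w\|\|U\|$.

A piecewise linear interpolant of $\log$ on $[\tau,\max_gw_g]$ has decreasing slopes in $[0,1/\tau]$. On that interval it is therefore a constant plus a combination of ReLUs with total absolute coefficient at most $2/\tau$. Compose it with $A_\pm$ and refine the grid to obtain the stated $\Lambda$.

For $q=1$ and two classes, $M(2u_+-1)$ fits exactly and needs only one neuron. ∎

### A.3 Proof of Proposition 5.7

For representatives $i$ and $j$ of the positive and negative classes, $X_{\mathbf i}U=(x_i-x_j)v^\top/\|v\|^2$. So (7) reads
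$$\|W_\gamma\|_F^2\le\|W_\gamma(x_i-x_j)\|^2/\|v\|^2+o_\gamma(1).$$
Average over $(i,j)$ with probabilities $\alpha_i\alpha_j$. The difference $x_i-x_j$ then has mean $v$ and covariance $C_\alpha$. The range of $C_\alpha$ lies in $V$, which is orthogonal to $v$. Since $P=vv^\top/\|v\|^2$, we obtain
$$\|W_\gamma\|_F^2\le\|W_\gamma P\|_F^2+\frac{\|C_\alpha\|}{\|v\|^2}\,\|W_\gamma(I-P)\|_F^2+o_\gamma(1).$$
By (8), $W_\gamma(I-P)\to0$. The heads are uniformly Lipschitz, so $F(x)=F(x')$ whenever $u_+(x)=u_+(x')$.

If $q\ge2$, every value of $u_+$ in $[0,1]$ occurs on a mixed sample. Lemma 5.5 then gives $F=\phi\circ u$ on the slab.

If $q=1$, Lemma 5.6 shows that $F$ is $2M$-Lipschitz as a function of $u_+$. It equals $-M$ at $0$ and $M$ at $1$, so it is affine in between. ∎

### A.4 Gaussian estimates

We use two standard facts [22, Proposition 5.34 and Corollary 5.35].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.
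- For $m\le d$, the singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

Let $\Xi$ have columns $\xi_i$. Let $\Xi_g$ be its submatrix for group $g$, with column mean $\bar\xi_g$. Let $R$ have columns $x_i-\bar x_{g(i)}$.

The matrix $R$ is independent of the sample means and has a rotation-invariant law. Its range $V$ is thus a uniformly random subspace of dimension $n-G$. Its nonzero singular values are those of a $d\times(n-G)$ standard Gaussian matrix. For any $x$, the entries of $R^\dagger x$ sum to zero in each group, and
$$Qx=\sum_i(R^\dagger x)_i\,x_i .\tag{10}$$

If $\eta\to0$ and $\min_gn_g\to\infty$, the following hold w.h.p.

- **(G1)** $\|\Xi\|^2\le(1+o(1))d$, $\ \|\Xi_g\|\le\sqrt d+2\sqrt{n_g}$, and $\|R^\dagger\|\le2/\sqrt d$.
- **(G2)** $\|R^\dagger x\|_\infty\le4\|x\|\sqrt{\log n}/d$ for any given $x$ independent of $R$.
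- **(G3)** $\|Qx\|=O(\eta)\|x\|$ for all $x$ in the span of the $\mu_g$ and the $\bar x_g$.

Here (G1) follows from the singular value bound.

For (G2), each row of $R^\dagger$ has norm at most $2/\sqrt d$ and a uniformly distributed direction. Its cosine with $x$ exceeds $2\sqrt{\log n/d}$ in absolute value with probability at most $2n^{-2}$. Take a union bound over the rows.

For (G3), choose an orthonormal basis of the span. It has at most $2G$ elements, and each satisfies $\|Qx\|^2=(1+o_P(1))\eta^2$.

### A.5 Proof of Theorem 5.1

By (4), $D^2\asymp d/n_+$ and
$$d/n\gg D\sqrt{\log n}+n/n_+ .\tag{11}$$

**Step 1: inner products.** Put $\delta=\mu_+-\mu_-$, $\hat\delta=\bar x_+-\bar x_-$, $\Pi=I-Q$ and $\vartheta=(d-n+2)/d\to1$. Then $v=\Pi\delta+\Pi\bar\xi_+-\Pi\bar\xi_-$.

The variable $\|\Pi\delta\|^2$ has mean $\vartheta\Delta^2$ and standard deviation $O(\Delta^2\sqrt n/d)=o(D)$. Given $V$, the variable $\|\Pi\bar\xi_g\|^2$ has mean $\vartheta d/n_g$, and the three cross products have mean zero. All of these have standard deviation $O(D/\sqrt{n_+})$. Hence
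$$\|v\|^2=\vartheta D^2+o_P(D),\qquad y_g\langle v,\bar\xi_g\rangle=\vartheta d/n_g+o_P(D).\tag{12}$$

**Step 2: condition (8).** Since $v=\hat\delta-Q\hat\delta$, (10) gives $\alpha_i=1/n_{g(i)}-y_i(R^\dagger\hat\delta)_i$. We have $\|\hat\delta\|=O(D)$ w.h.p. By (G2) and (11),
$$\theta:=\|R^\dagger\hat\delta\|_\infty=O(D\sqrt{\log n}/d)=o(1/n).$$
So every $\alpha_i$ is positive. A covariance matrix is dominated by the second moment about any point, and therefore
$$C_\alpha\preceq\sum_i\alpha_i\xi_i\xi_i^\top\preceq\frac{\Xi_+\Xi_+^\top}{n_+}+\frac{\Xi_-\Xi_-^\top}{n_-}+\theta\,\Xi\Xi^\top .$$
Passing to the block Gram matrix, the sum of the first two terms has norm at most
$$\max_g\frac{\|\Xi_g\|^2}{n_g}+\frac{\|\Xi_-^\top\Xi_+\|}{\sqrt{n_+n_-}}\le\frac d{n_+}+O(D).$$
Here we used (G1) and the bound $\|\Xi_-^\top\Xi_+\|\le3\sqrt{n_-}\,\|\Xi_+\|$. This bound holds w.h.p. because $\Xi_-^\top$, restricted to the range of $\Xi_+$, is an $n_-\times n_+$ standard Gaussian matrix.

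Thus $\|C_\alpha\|\le d/n_++O(D\sqrt{\log n})$. On the other hand, (12) gives
$$\|v\|^2\ge d/n_++d/n_--O(n/n_+)-o(D).$$
By (11), condition (8) holds w.h.p.

**Step 3: parts (a) and (c).** Let $x$ be a fresh point of class $g$, and let $-g$ denote the other class. Given the training set,
$$\|v\|^2u_{-g}(x)=y_g\langle v,\bar x_g-x\rangle\sim\mathcal N\big(y_g\langle v,\bar\xi_g\rangle,\ \|v\|^2\big).$$
By (11) and (12), the mean lies in $[0,\|v\|^2]$, at distance at least $(1-o(1))d/n\gg\|v\|$ from both ends. So $x$ lies in the slab with probability $1-o(1)$.

In the slab, Proposition 5.7 shows that $x$ is misclassified exactly when $u_{-g}(x)\ge t_g$. Here $t_g=w_g/(w_++w_-)$ for $q\ge2$, and $t_g=1/2$ for $q=1$. By (12), uniformly in $t_g$,
$$\mathrm{Err}_g(F)=\Phi\Big((1+o(1))\,\frac{d/n_g-t_gD^2}{D}+o(1)\Big)+o(1).$$
The inner $o(1)$ terms change $\Phi$ by $o(1)$, uniformly in its argument. This proves (a) and (c).

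**Step 4: part (b).** The weights (3) give $t_gD^2=\Delta^2/2+d/n_g$. So both errors are $\Phi(-\Delta^2/(2D))+o(1)$. For fixed weights, the argument of $\Phi$ in (5) decreases as the distance between the means grows. Since (5) holds along every sequence of instances, the upper bound is uniform over the stated class.

For the lower bound, there is nothing to prove along subsequences with $\Delta^2/D\to\infty$. We may thus assume $\Delta^2=O(D)=o(\sqrt d)$.

Draw $\delta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=(1+d^{-1/4})\Delta^2/d$. Set $\mu_+=k_-\delta$ and $\mu_-=-k_+\delta$. With probability $1-o(1)$, we have $\|\delta\|\in[\Delta,2\Delta]$.

Put $\nu=1/n_++1/n_-$ and $\rho=\sigma^2/(\sigma^2+\nu)$. The statistic $\hat\delta\sim\mathcal N(\delta,\nu I)$ is sufficient, and the posterior of $\delta$ is $\mathcal N(\rho\hat\delta,\rho\nu I)$. The predictive laws of the two classes are therefore Gaussian, with means differing by $\rho\hat\delta$.

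Their covariances are multiples of $I$ lying between $I$ and $(1+\sigma^2)I$. By Pinsker's inequality, replacing them by $I$ costs $O(\sigma^2\sqrt d)=o(1)$ in total variation. Hence, for any algorithm, the expected average of the two errors is at least
$$\mathbb E\,\Phi\big(-\rho\|\hat\delta\|/2\big)-o(1).$$
Finally, $\hat\delta\sim\mathcal N(0,(\sigma^2+\nu)I)$ marginally, so $\rho\|\hat\delta\|=(1+o_P(1))\Delta^2/D$. ∎

### A.6 Proof of Theorem 5.2

**Step 1: geometry of the groups.** Put $\Gamma_{gh}=\eta^2\langle\mu_g,\mu_h\rangle+\mathbf 1\{g=h\}/k_g$. Chebyshev's inequality gives
$$\eta^2\langle\bar x_g,\bar x_h\rangle=\Gamma_{gh}+O_P(\eta/\sqrt n),\qquad \eta^2\langle\mu_g,\bar x_h\rangle=\eta^2\langle\mu_g,\mu_h\rangle+O_P(\eta/\sqrt n).$$
By (G3), replacing each $\bar x_h$ by $c_h$ changes these quantities by $O(\eta^2)$.

The vector $u(\mu_g)$ minimizes $\eta^2\|\mu_g-\sum_hz_hc_h\|^2$ subject to $\sum_hz_h=1$. W.h.p., the coefficients of this quadratic are within $O(\eta)$ of those of $H_g$. Since $\Gamma$ is bounded and $\Gamma\succeq\mathrm{diag}(1/k_h)\succeq I$, we obtain
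$$u(\mu_g)=z^g+O(\eta),\qquad \eta^2\Big\|\sum_hz_hc_h\Big\|^2=(1+o(1))\,z^\top\Gamma z\quad\text{uniformly in } z.\tag{13}$$

Take $z=Ux$. Then $\sum_hz_h=0$ and $\sum_hz_hc_h=Px$, so $\sum_hz_h^2/k_h\le(1+o(1))\eta^2\|x\|^2$. Also $z_g=\sum_h(\mathbf 1\{h=g\}-k_g)z_h$, and Cauchy–Schwarz gives $z_g^2\le k_g(1-k_g)\sum_hz_h^2/k_h$. Therefore
$$\|U\|\le(1+o(1))\eta,\qquad \|\nabla u_g\|^2\le(1+o(1))\,\eta^2k_g(1-k_g).\tag{14}$$
In Lemma 5.6 we thus have $\Lambda\le(4/5+o(1))C_0\eta$. This proves the Lipschitz claim.

**Step 2: approximate collapse.** Drop the subscript $\gamma$, and put $\omega_\parallel=\|WP\|_F$ and $\omega_\perp=\|W(I-P)\|_F$. Let $\bar X$ have columns $\bar x_g$. Let $C_g\preceq\Xi_g\Xi_g^\top/n_g$ be the empirical covariance of group $g$, whose range lies in $V$.

Averaging (7) over independent uniform representatives gives
$$\omega_\parallel^2+\omega_\perp^2\le\|W\bar XU\|_F^2+\operatorname{tr}\Big(W\sum_g\|\nabla u_g\|^2C_g\,W^\top\Big)+o_\gamma(1).$$

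We have $(I-Q)\bar XU=P$, so (G3) gives $\zeta:=\|Q\bar XU\|=O(\eta)$. It follows that $\|W\bar XU\|_F\le\omega_\parallel+\zeta\omega_\perp$.

By (14) and (G1),
$$\Big\|\sum_g\|\nabla u_g\|^2C_g\Big\|\le(1+o(1))(1-k_{\min})\frac{\|\Xi\|^2}{d}\le1-k_{\min}+o(1),$$
where $k_{\min}=\min_gk_g$. So the trace term is at most $(1-k_{\min}+o(1))\omega_\perp^2$.

Combining these bounds gives $(k_{\min}-o(1))\,\omega_\perp^2\le2\zeta\omega_\parallel\omega_\perp+o_\gamma(1)$. Hence $\omega_\perp\le O(\eta)\|W\|_F+o_\gamma(1)$. With Lemma 5.6,
$$\mathrm{Lip}(\psi)\,\omega_\perp\le O(\eta^2)+o_\gamma(1).\tag{15}$$

**Step 3: coupling a test point with a mixed sample.** Let $x\sim\mathcal N(\mu_g,I)$. Let $\tilde x=\sum_hz_hx_{i_h}$ with independent uniform representatives. Since $z$ has at most $q$ nonzero entries, $\tilde x$ is a mixed sample, and $F(\tilde x)=\phi(z)$.

With $e=\mu_g-\bar Xz$, we have
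$$\mathbb E\|W(x-\tilde x)\|^2=\|We\|^2+\|W\|_F^2+\sum_hz_h^2\operatorname{tr}(WC_hW^\top).$$
Both $\|e\|$ and $\|C_h\|^{1/2}$ are $O(1/\eta)$. Hence
$$\mathbb E\|W(x-\tilde x)\|\le\|W\|_F\big(\|Pe\|+1\big)+O(1/\eta)\,\omega_\perp .$$
Multiply by $\mathrm{Lip}(\psi)$, apply (15), and let $\gamma\to0$. Fatou's lemma gives
$$\mathbb E|F(x)-\phi(z)|\le\Lambda\|Pe\|+O(\eta).$$

Finally, $Pe=\sum_h(u_h(\mu_g)-z_h)c_h$ and $(z-z^g)^\top\Gamma(z-z^g)=H_g(z)-H_g(z^g)$. By (13),
$$\eta\|Pe\|\le(1+o(1))\sqrt{H_g(z)-H_g(z^g)}+O(\eta).$$
This proves (6). ∎

### A.7 Proof of Theorem 5.3

Put $c=\eta^2\|\mu_c\|^2$ and $s=\eta^2\|\mu_s\|^2$. The assumptions give $\eta\ll c\le rs/2\to0$.

We have $\sum_hk_h\mu_h=0$. With $K=I+\eta^2\sum_hk_h\mu_h\mu_h^\top$, the Lagrange conditions for $H_g$ give
$$z^g_h=k_h\big(1+\eta^2\mu_g^\top K^{-1}\mu_h\big).$$
Since $K\succeq I$ and $c+s\to0$, the vector $z^g$ is eventually a probability vector. In the orthonormal basis along $\mu_c$ and $\mu_s$,
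$$K=\begin{pmatrix}1+c&r\sqrt{cs}\\ r\sqrt{cs}&1+s\end{pmatrix},\qquad \det K\to1 .$$
Also $\sum_hy_h\mu_h=4\mu_c$ and $\sum_hk_hy_h\mu_h=\mu_c+r\mu_s$. For $g=(y,a)$, direct multiplication gives
$$y\sum_h\frac{y_hz^g_h}{k_h}=\frac{4c\,(1+s-ryas)}{\det K},\qquad y\sum_hy_hz^g_h=\frac{c\,(1+(1-r^2)s)+ryas}{\det K}.\tag{16}$$

**Part (a).** For $w_h=1/k_h$ we have $\sum_hw_hz^g_h=4$. The first identity in (16), together with (2), gives
$$y\,\phi(z^g)=(2+o(1))(1-2\beta)c.$$
Apply Theorem 5.2 with $q=4$ and $z=z^g$. Since $c\gg\eta$, we get $\mathbb E[yF(x)]\ge(1-2\beta)c$ for large $n$. Gaussian concentration then yields
$$\mathrm{Err}_g(F)\le\exp\Big(-\frac{(1-2\beta)^2c^2}{2C_0^2\eta^2}\Big),\qquad\text{where}\quad \frac{c^2}{\eta^2}=\frac{n\|\mu_c\|^4}{d}.$$

**Part (b).** For these methods, either $q=1$ or the weights are equal. So Proposition 5.7 applies to the partition into classes, once we verify (8). The symbols $V,R,c_h,u_h$ continue to refer to the four groups.

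The shortest vector between the affine hulls of the classes is $v=\sum_hz_hc_h$. Here $z$ minimizes the norm of this sum, subject to having sum $+1$ on the positive class and $-1$ on the negative class. Since $\Gamma\to\mathrm{diag}(1/k_h)$, (13) gives
$$z_h=2y_hk_h+o(1),\qquad \|v\|^2=(4+o(1))\,d/n.$$
Apply (G2) to each $\bar x_h$ and use (10). Uniformly in $i$,
$$\alpha_i=\frac{y_iz_{g(i)}}{n_{g(i)}}+O\Big(\sqrt{\frac{\log n}{nd}}\Big)=\frac{2+o(1)}n .$$
The data matrix has norm at most $\|\Xi\|+\sqrt n\max_g\|\mu_g\|\le(1+o(1))\sqrt d$. Hence
$$\|C_\alpha\|\le\Big\|\sum_i\alpha_ix_ix_i^\top\Big\|\le(2+o(1))\,d/n,$$
and (8) holds.

By the merging property of Section 4.2, the slab is $\{|\sum_hy_hu_h(x)|\le1\}$. On it, $F$ has the sign of $\sum_hy_hu_h(x)$.

For a fresh point of group $g$, (13) and (14) give $u(x)=z^g+O_P(\eta)$. When $ya=-1$, the second expression in (16) tends to zero and is at most $-(1-o(1))c$. Since $c\gg\eta$, the point lies in the slab and is misclassified with probability $1-o(1)$.

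**Part (c).** Reveal $\mu_s$ and all attributes to the algorithm, including the attribute of the test point. What remains is a balanced two-class problem in dimension $d-1$, with means $\pm\mu_c$.

This is the centered family used in Step 4 of Appendix A.5, with $\Delta=2\|\mu_c\|$ and $D=(2+o(1))/\eta$. That argument bounds the minimax error below by $\Phi(-\eta\|\mu_c\|^2)-o(1)$, which stays away from zero. ∎

### A.8 Proof of Corollary 5.4

Let $e_g$ be the domain of $g$. By orthogonality,
$$H_g(z)=S\sum_e\big(\mathbf 1\{e=e_g\}-z_{e,+}-z_{e,-}\big)^2+\chi\sum_e\big(y_g\mathbf 1\{e=e_g\}-z_{e,+}+z_{e,-}\big)^2+\sum_h\frac{z_h^2}{k_h}.$$
This function does not depend on $n$.

Let $z^*$ minimize it subject to the first sum being zero. Then $z^*$ vanishes outside $\{g,g'\}$. On that pair it minimizes $4\chi z_{g'}^2+z_g^2/k_g+z_{g'}^2/k_{g'}$ subject to $z_g+z_{g'}=1$. So $z^*$ is a probability vector with two nonzero entries, it does not depend on $S$, and
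$$z^*_g/z^*_{g'}=k_g\,(4\chi+1/k_{g'}).$$

As $S\to\infty$, the inequality $H_g(z^g)\le H_g(z^*)$ keeps $z^g$ bounded and forces its first sum to zero. Every limit point of $z^g$ is therefore feasible for the constrained problem. It follows that $H_g(z^*)-H_g(z^g)\to0$.

Suppose $\phi(z^*)\ne0$. For large fixed $S$, (6) gives $\mathbb E|F(x)-\phi(z^*)|\le|\phi(z^*)|/2$ w.h.p. Since $F$ is $O(\eta)$-Lipschitz, Gaussian concentration shows that $F(x)$ has the sign of $\phi(z^*)$ with probability $1-o(1)$.

With $w_h=1/k_h$, we have
$$\frac{w_gz_g^*}{w_{g'}z^*_{g'}}=1+4\chi k_{g'}>1,$$
so that sign is $y_g$ for every group. With equal weights, it is $-y_g$ whenever $k_g(4\chi+1/k_{g'})<1$. ∎
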